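\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\1}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}

\title[Non-reversible dilute Curie--Weiss dynamics]{Stein's method for non-reversible dilute Curie--Weiss dynamics: a random double-well law on sparse directed graphs}
\author{Claude}
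\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study noisy spin systems on random directed graphs of bounded mean degree, in which each spin is refreshed from uniformly chosen in-neighbours by a random odd and nondecreasing rule. Such a dynamics is in general not reversible, and its stationary law is not explicit. We assume that the in-degree has all exponential moments, that no single input has influence close to one, and that the averaged update map lies in the $N^{-1/2}$ window of a continuous transition with a nonzero cubic term. For a typical graph, we prove that the stationary magnetisation divided by $N^{3/4}$ is within Kolmogorov distance $N^{-c}$, for some $c>0$, of the law with density proportional to $\exp\{(\theta_Nx^2/2-b_Nx^4/4)/D_N\}$. The coefficient $\theta_N$ is asymptotically normal, and $b_N$ and $D_N$ have explicit deterministic limits. On the time scale $\sqrt N$ the stationary magnetisation follows the corresponding cubic diffusion. The results cover the asymmetric kinetic Ising model and the majority-vote model on directed Erd\H os--R\'enyi graphs, at every fixed mean degree for which the averaged map has a critical point.
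\end{abstract}
\maketitle

\section{Introduction}

Let $N$ spins $\sigma\in\{-1,1\}^N$ sit on the vertices of a random directed graph, and put $M_N=\sum_x\sigma_x$. In the dilute Curie--Weiss model the orientation of an edge plays no role, because the Hamiltonian symmetrises the couplings. Here we keep the orientation: a spin reacts to its in-neighbours, and they do not react to it.

A \emph{rule} is an integer $k\ge0$ together with an odd, coordinatewise nondecreasing function $f:\{-1,1\}^k\to(-1,1)$. We identify $f$ with its multilinear extension and write
\[
 f(v)=\sum_{S\subset[k]}\hat f(S)\prod_{i\in S}v_i,\qquad a=\sum_{i=1}^k\hat f(i).
\]
Independently for each $x\in[N]$, draw a rule $(k_x,f_x)$ from a law $\nu_N$, and draw \emph{inputs} $x_1,\dots,x_{k_x}$ independently and uniformly from $[N]$. These data form the \emph{row} of $x$, and the $N$ rows form the \emph{network}. We abbreviate $f_x(v)=f_x(v_{x_1},\dots,v_{x_{k_x}})$. The network is then kept fixed, and at rate one each spin $\sigma_x$ is replaced by a fresh sign with mean $f_x(\sigma)$. This Markov chain has a unique stationary law $\pi$, which depends on the network.

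The choice $f(\xi)=\tanh(\beta\sum_i\xi_i)$ gives the \emph{asymmetric kinetic Ising model}. The choice $f(\xi)=(1-2q)\sgn(\sum_i\xi_i)$, with $\sgn0=0$, gives the \emph{majority-vote model} \cite{dO92}. In general there is no detailed balance and no formula for $\pi$.

We make three assumptions throughout the paper.
\begin{enumerate}
\item[(A1)] The laws $\nu_N$ converge weakly to a law $\nu$ on rules. Moreover, $\sup_N\E_{\nu_N}e^{tk}<\infty$ for every $t$, and $\hat f(i)\le\gamma$ almost surely, for a constant $\gamma<1$.
\item[(A2)] The averaged map $\phi(m)=\E_\nu f(m,\dots,m)$ satisfies $\phi(m)<m$ on $(0,1]$, and $\phi(m)=m-bm^3+O(m^5)$ with $b>0$.
\item[(A3)] The slope $\alpha_N=\E_{\nu_N}a$ satisfies $\sqrt N(\alpha_N-1)\to\theta_0\in\mathbb R$.
\end{enumerate}
Thus the equation $\dot m=\phi(m)-m$ is at a nondegenerate continuous transition, and $\nu_N$ lies in its critical window. The degree need not be large.

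For the Curie--Weiss model, the quartic critical law is due to Ellis and Newman \cite{EN78}, and rates were obtained by Stein's method in \cite{EL10,CS11}. For the dilute model with diverging degree, critical crossovers were found by Kabluchko, L\"owe and Schubert \cite{KLS20} in the quenched case and by Eichelsbacher \cite{E26} in the annealed case. The latter paper, which develops Stein's method for a double-well target, is our starting point. Prodromidis and Sly \cite{PS26} treated the critical Ising model on undirected random graphs of bounded mean degree. On Erd\H os--R\'enyi graphs they found a random member of the Curie--Weiss critical family. All these results start from an explicit Gibbs weight.

Grinstein, Jayaprakash and He \cite{GJH85} predicted that spin-flip dynamics with up--down symmetry show Ising critical behaviour even without detailed balance. Cardoso, Landim and Tsunoda \cite{CLT26} recently proved a quartic stationary law for a one-dimensional model in which spin flips are combined with exclusion dynamics. In our setting there is no stirring, and a typical spin interacts with boundedly many others. On sparse directed graphs the averaged equation has been used since Derrida, Gardner and Zippelius \cite{DGZ87}, and the critical majority-vote model has been simulated \cite{LSS08}. The usual derivation of that equation needs the past of a spin to be a tree. This fails after a time of order $\log N$, whereas critical relaxation takes a time of order $\sqrt N$. We know of no earlier limit theorem for the critical stationary state of these models.

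To describe our results, let $\mu_{\theta,b,D}$ be the law with density proportional to
\[
 \exp\Bigl\{\frac1D\Bigl(\frac{\theta x^2}2-\frac{bx^4}4\Bigr)\Bigr\}.
\]
The crossover law of \cite{E26} is $\mu_{c/24,1/3,1}$. Define the \emph{response matrix} and the averaged noise-stability function by
\[
 A(x,y)=\sum_{i:\,x_i=y}\hat f_x(i),\qquad
 \Gamma(z)=\E_\nu\sum_S\hat f(S)^2z^{|S|},\qquad \rho=\Gamma'(0).
\]
Note that $0<\rho\le\Gamma(1)<1$. Let $\lambda$ be the spectral radius of $A$, and set $\theta_N=\sqrt N(\lambda-1)$. Theorem~\ref{thm:main} shows that, with probability tending to one over the network,
\[
 d_{\mathrm K}\bigl(M_N/N^{3/4},\,\mu_{\theta_N,b_N,D_N}\bigr)\le N^{-c}
 \qquad\text{under }\pi .
\]
Here $b_N\to b$ and $D_N\to D$ in probability, and
\begin{equation}\label{eq:constants}
 \theta_N\Longrightarrow\mathcal N\Bigl(\theta_0,\frac{\Var_\nu(a)}{1-\rho}\Bigr),
 \qquad
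 D=\int_0^1\frac{z\,dz}{\sqrt{z^2-2\int_0^z\Gamma(y)\,dy}} .
\end{equation}
Theorem~\ref{thm:dyn} gives the matching diffusion limit on the time scale $\sqrt N$. The prediction of \cite{GJH85} therefore holds for this class, with the Curie--Weiss exponents and scaling function.

For example, the majority-vote model with three inputs is critical at $q=1/6$. Its limiting density is proportional to $\exp\{-x^4/(12D)\}$, where $D=3\sqrt2\arcsin(1/\sqrt{12})$. On directed Erd\H os--R\'enyi graphs $\Var_\nu(a)>0$. At the critical point the limit is then a double well for half of all graphs and a single well for the other half (Corollary~\ref{cor:ER}).

We use Stein's method in the generator form of Barbour \cite{B90}, which does not need reversibility. It cannot be applied to $M_N$ directly, because the instantaneous drift of $M_N$ is dominated by fluctuations. We apply it to a weighted \emph{forecast} of the magnetisation, made a time of order $\log N$ ahead. This is a corrector in the spirit of \cite{KV86}. The key estimate is that, over such times, one flipped spin affects only $N^{o(1)}$ others on average, whatever the configuration. It implies that forecasts satisfy the mean-field equation of the given network with error $N^{-1+o(1)}$, well below the critical drift $N^{-3/4}$.

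We do not obtain the optimal exponent $c$. Undirected graphs, lattices, nonmonotone rules and updates that read the current value of the spin are not covered.

Section~\ref{sec:matrix} concerns the response matrix. Section~\ref{sec:spread} derives the mean-field equation, and Section~\ref{sec:apriori} gives a priori bounds. Sections~\ref{sec:drift} and~\ref{sec:var} establish the regression and variance estimates, which are combined in Section~\ref{sec:main}.

\section{The response matrix}\label{sec:matrix}

For vectors indexed by $[N]$ we write $\langle v,v'\rangle=N^{-1}\sum_xv_xv'_x$, $\bar v=\langle\1,v\rangle$ and $\|v\|_q^q=N^{-1}\sum_x|v_x|^q$. The norm $\|G\|$ of a matrix is its largest absolute row or column sum. The symbol $\E$ averages over all randomness, and ``whp'' means with probability tending to one over the network. Throughout, $N$ is large.

A time is \emph{logarithmic} if it is at most $L\log N$, where $L$ is arbitrary but fixed. We write $X\prec Y$ if, for every $\epsilon>0$, whp $|X|\le N^\epsilon Y$ simultaneously for all vertices, configurations and logarithmic times involved.

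For a nonnegative matrix $G$, Jensen's inequality gives $\|vG\|_q^q\le N^{-1}\sum_{x,w}|v_x|^qG(x,w)(\1G)_w^{q-1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:holder}
 \|vG\|_q,\ \|Gv\|_q\le\|v\|_{4q}\max\{\|G\1\|_{2q},\|\1G\|_{2q}\}.
\end{equation}

\subsection{Counting paths}
A \emph{path} steps from a vertex to one of its inputs. Let $B(x,y)=\#\{i:x_i=y\}$. Given a small $\delta>0$, put $n=\lceil\delta\log N\rceil$. Call $x$ \emph{regular} if distinct paths of length at most $2n$ from $x$ have distinct endpoints. Let $\cX$ be the set of the other vertices, and let $G^\circ$ denote $G$ with the rows in $\cX$ set to zero. In a bound $N^{C\delta}$, the constant $C$ does not depend on $\delta$.

\begin{lemma}[Path sums]\label{lem:paths}
Let $G\in\{A,B\}$, and let $\Lambda$ be the maximum of $1$ and the expected row sum of $G$.
\begin{enumerate}
\item[(a)] $\E|\cX|^2\le N^{C\delta}$.
\item[(b)] For $j\le n$ and $q\in\mathbb N$, each row sum and each column sum of $(G^j)^\circ$ has $q$th moment at most $C_q\Lambda^{qj}$.
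\item[(c)] For every $\epsilon>0$, whp $\|G^j\|\le N^\epsilon(\Lambda+\epsilon)^j$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A breadth-first exploration of inputs can be generated from a Galton--Watson tree with independent uniform labels. One prunes the tree at every \emph{collision}, that is, at every repeated label. The size $Z$ of the first $2n$ generations satisfies $\E Z^4\le C^n$. Given the tree, $i$ collisions occur with probability at most $(Z^2/N)^i$. Explore first from $x$ and then from $x'$. If both lie in $\cX$, then either there are two collisions, or there is one and $x'$ was met in the first exploration. Summing over $x,x'$ gives (a).

(b) Expand the $q$th power as a sum over $q$ paths. For a row sum, their union is a tree by regularity. For a column sum, two paths that meet must continue together, again by regularity, so the union is a tree directed towards the common endpoint. Rows are independent. Hence an edge used once contributes at most $\Lambda$, and an edge used $m\ge2$ times contributes at most $\gamma'\Lambda^m$ for a fixed $\gamma'<1$. For $A$ this uses $\hat f(i)\le\gamma$, and for $B$ it uses $\Lambda\ge\alpha_N/\gamma$. Fewer than $q$ vertices use several inputs, and each costs at most $\E k^q$. There are at most $C_q(1+h)^q$ shapes with $h$ shared edges. Summation over $h$ proves (b).

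(c) Fix $\delta_*$ so small that whp every exploration to depth $n_*=\lceil\delta_*\log N\rceil$ has at most one collision. A path of length at most $n_*$ with given endpoints is then determined by how often it uses the colliding edge. So there are at most $n_*+1$ such paths.

Take $\delta<\delta_*$. By (a), (b) and Markov's inequality, whp $|\cX|\le N^{C\delta}$, $\max_xk_x\le N^\delta$, and $\|(G^j)^\circ\|\le N^{\delta^2}\Lambda^j$ for $j\le n$. Since $(G^\circ)^j\le(G^j)^\circ$, we get $\|(G^\circ)^j\|\le N^{C\delta}\Lambda^j$ for $j\le n_*$. Cut any remaining path just before its first step, and just after its last step, from a vertex of $\cX$. The outer pieces are counted by powers of $G^\circ$. The middle pieces of a given length form a matrix of norm at most $(n_*+1)|\cX|\max_xk_x$. Thus $\|G^j\|\le N^{C\delta}\Lambda^j$ for $j\le n_*$. As $\delta$ is arbitrary, submultiplicativity gives (c).
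\end{proof}

\subsection{The leading eigenvalue}
The network converges locally in probability to a tree $\cT$. Its root $o$ carries a Galton--Watson \emph{in-tree} of iterated inputs, with rules of law $\nu$. In addition, every vertex is the $i$th input of further vertices with rules $f$, where the pairs $(f,i)$ form a Poisson process of intensity $\E_\nu\sum_{i\le k}\delta_{(f,i)}$. The other inputs of these vertices carry fresh in-trees. On $\cT$, the sequences $(A^j\1)_o$ and $(\1A^j)_o$ are $L^2$-bounded martingales of mean one. The second is independent of the in-tree of $o$, and its second moment is $\sum_{h\le j}\rho^h$.

The next proof adapts the reverse characteristic polynomial method of \cite{BCG22,C23}.

\begin{proposition}[Perron root and eigenvectors]\label{prop:perron}
Fix $\kappa\in(\sqrt\gamma,1)$. Whp, $\lambda$ is a simple eigenvalue with nonnegative right and left eigenvectors $r,\ell$, normalised so that $\langle\ell,r\rangle=1$ and $\bar r,\bar\ell=1+O_\P(N^{-1/2})$, and
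\begin{gather}
 |A^j(x,y)-\lambda^jr_x\ell_y/N|\le N^2\kappa^j,\label{eq:gap}\\
 \|A^j\1-\lambda^j\bar\ell\,r\|_2+\|\1A^j-\lambda^j\bar r\,\ell\|_2\le O_\P(1)\,\kappa^j\label{eq:local}
\end{gather}
for all $j$. Moreover, $\|r\|_\infty,\|\ell\|_\infty\prec1$, and $\|r\|_q,\|\ell\|_q=O_\P(1)$ for $q<\infty$. The variable $\theta_N$ has the limit stated in \eqref{eq:constants}, and
\[
 b_N:=-\frac1N\sum_x\ell_x\sum_{|S|=3}\hat f_x(S)\prod_{i\in S}r_{x_i}\longrightarrow b
 \quad\text{in probability.}
\]
\end{proposition}

\begin{proof}
Put $\Pi=\1\1^{\mathsf T}/N$, $\tilde A=A-\alpha_N\Pi$, and
\[
 \Delta(z)=\det(I-z\tilde A),\qquad R(z)=(I-z\tilde A)^{-1},\qquad h(z)=\langle\1,R(z)\1\rangle .
\]

\emph{Second moments.} The rows of $\tilde A$ are independent and centred, with covariance matrix $\{\rho_N(I-\Pi)+\Var_{\nu_N}(a)\Pi\}/N$, where $\rho_N\to\rho\le\gamma$. For deterministic vectors $v,v'$,
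\[
 \Delta\,v^{\mathsf T}Rv'=\det(I-z\tilde A+v'v^{\mathsf T})-\Delta .
\]
Expand this polynomial, or $\Delta$ itself, according to the set of rows of $\tilde A$ that are used. Different sets give orthogonal terms, and each term is an alternating form in its rows. All but one eigenvalue of the covariance matrix equal $\rho_N/N$. So a term of degree $j$ has second moment at most $C(\rho_N|z|^2/N)^j$ times the sum of the squared coefficients of its monomials.

The monomials of $\Delta$ are families of disjoint cycles. Those of $\Delta R_{xy}$ are a self-avoiding path from $x$ to $y$ together with disjoint cycles. All coefficients are $\pm1$. In degree $j$, there are at most $N^j$ monomials in $\Delta$, at most $(j+1)N^j$ in a row or column sum of $\Delta R$, and at most $jN^{j+1}$ in $\sum_{x\ne y}\Delta R_{xy}$. Also, $\Delta\tr R=N\Delta-z\Delta'$. By subharmonicity, the quantities
\[
 |\Delta|,\quad\|\Delta R\1\|_2,\quad\|\1\Delta R\|_2,\quad\sqrt N|\Delta(h-1)|,\quad N^{-1}\max_{x,y}|\Delta R_{xy}|
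\]
are $O_\P(1)$, uniformly on compact subsets of $\{|z|<\gamma^{-1/2}\}$.

\emph{Absence of zeros.} Fix $j$. Since $\langle\1,A^i\1\rangle\to1$, we have $\tr\tilde A^j=\tr A^j-1+o_\P(1)$. Whp every closed path of length $j$ winds around a single cycle. The contribution to $\tr A^j$ of cycles of length $j$ has mean tending to $1$ and variance tending to $j\rho^j$. Each shorter length contributes at most $\gamma^{j/2}+o(1)$ in mean. Hence any limit in law $t_j$ of $\tr\tilde A^j$ satisfies $\E|t_j|\le2j\gamma^{j/2}$. Every subsequential limit of $\Delta$ thus equals $\exp(-\sum_jt_jz^j/j)$ on $\{|z|<\gamma^{-1/2}\}$. It follows that $1/\Delta=O_\P(1)$ uniformly for $|z|\le1/\kappa$.

\emph{The eigenvalue.} We have
\[
 (I-zA)^{-1}=R+\frac{z\alpha_NR\Pi R}{1-z\alpha_Nh(z)},\qquad h=1+O_\P(N^{-1/2}).
\]
By Rouch\'e's theorem, the denominator has exactly one zero $z_*$ in $|z|\le1/\kappa$. It is real and simple, and
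\begin{equation}\label{eq:lambda}
 \lambda=1/z_*=\alpha_Nh(1)+O_\P(1/N).
\end{equation}
The residue gives the spectral projector $r\ell^{\mathsf T}/N$, with $r=R(z_*)\1$ and $\ell=(1+O_\P(N^{-1/2}))\1R(z_*)$. Cauchy's formula on $|z|=1/\kappa$ yields \eqref{eq:gap} and \eqref{eq:local}, and \eqref{eq:local} shows that $r,\ell\ge0$.

Taking $j$ to be a large multiple of $\log N$ in \eqref{eq:local} and using Lemma~\ref{lem:paths}(c) gives the sup bounds. For $j=n$, interpolation shows that $\|r-A^n\1\|_q$ and $\|\ell-\1A^n\|_q$ tend to zero. The rows in $\cX$ contribute to $A^n\1$ and $\1A^n$ vectors with $\|\cdot\|_\infty\prec1$ and $\|\cdot\|_1\prec|\cX|/N$. Lemma~\ref{lem:paths}(b) now gives the moment bounds. By \eqref{eq:holder} and \eqref{eq:local}, we may replace $r,\ell$ in $b_N$ by $A^j\1,\1A^j$ with $j$ fixed and large. Local convergence then gives $b_N\to-\E_\nu\sum_{|S|=3}\hat f(S)=b$.

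\emph{The central limit theorem.} In the series $\sqrt N(h(1)-1)=\sum_{j\ge1}\sqrt N\langle\1,\tilde A^j\1\rangle$, the terms with $j>J+1$ sum to $O_\P(\kappa^J)$. By induction, $\1\tilde A^j=\1A^j-\1A^{j-1}+\sum_{i<j}o_\P(1)\1A^i$ for $j\ge1$. It therefore suffices to find, for each $J$, the limit of
\begin{equation}\label{eq:SJ}
 S_J=N^{-1/2}\sum_x(\1A^J)_x(a_x-\alpha_N).
\end{equation}
Expand a moment of $S_J$ over tuples of paths, and split their union into connected components. A component contributes $O(N)$ if it is a tree and $O(1)$ otherwise. A directed tree has a sink, and its contribution vanishes if only one path ends there. So only pairings survive, in which two paths share their last $i$ edges and their endpoint, for some $0\le i\le J$. Thus $S_J\Rightarrow\mathcal N(0,\Var_\nu(a)\sum_{i\le J}\rho^i)$. Let $J\to\infty$ and use \eqref{eq:lambda} and (A3).
\end{proof}

Put $p_t=e^{t(A-I)}$ and $T_0=\{5/(1-\kappa)+1/(1-\Gamma(1))\}\log N$. Then $\|p_t\|\prec1$, and whp
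\begin{equation}\label{eq:mix}
 |p_t(x,y)-e^{(\lambda-1)t}r_x\ell_y/N|\le N^{-3},\qquad t\ge T_0 .
\end{equation}

\section{Spreading of perturbations and the mean-field equation}\label{sec:spread}

Give each vertex a rate-one Poisson clock with uniform marks $U\in[-1,1]$. When the clock of $x$ rings, set $\sigma_x=1$ if $U\le f_x(\sigma)$, and $\sigma_x=-1$ otherwise. This couples all initial states monotonically.

Let $P_t$ be the semigroup, and let $\nabla_wF$ be half the increment of $F$ when $\sigma_w$ goes from $-1$ to $1$. The generator, the carr\'e du champ and the Dirichlet form are
\[
 \cL F=\sum_w(f_w-\sigma_w)\nabla_wF,\quad
 Q(F)=\sum_w(1-\sigma_wf_w)(\nabla_wF)^2,\quad
 \cE(F)=\pi Q(F)=-\pi(F\cL F).
\]
Given the initial state, the variance of $F(\sigma_t)$ is $2\int_0^tP_{t-s}Q(P_sF)\,ds$. Define the \emph{forecast} $u_x(t)=P_t\sigma_x$, which is a function of the initial state, and the influence matrix
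\[
 K_t(x,w)=\max_\sigma\nabla_wu_x(t)\in[0,1].
\]
This is the largest probability that two copies which initially differ only at $w$ differ at $x$ at time $t$. The coupling gives
\begin{equation}\label{eq:K}
 |\nabla_wP_tF|\le\sum_x\|\nabla_xF\|_\infty K_t(x,w),\qquad K_{t+s}\le K_tK_s,\qquad K_t\le e^{tB}.
\end{equation}
All partial derivatives of a rule are bounded by one on $[-1,1]^k$. By (A1), the averaged map $\phi_N$ of $\nu_N$ therefore converges to $\phi$ in $C^5$. So (A2) and (A3) give
\begin{equation}\label{eq:phi}
 \phi_N(m)-m\le CN^{-1/2}m-cm^3,\qquad0\le m\le1 .
\end{equation}

\subsection{Influence on a tree}
Let $x$ be regular. Cut its in-tree at depth $n$, and give the vertices at that depth the rule $f=0$. In the resulting system the inputs of each vertex are independent. The means therefore solve $\dot v_y=f_y(v)-v_y$ exactly. Write $\varphi^x_t(v)$ for the value at $x$ of the solution with initial data $v\in[-1,1]^N$.

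Let $\bar k=\sup_N\E k$. Choose $\tau=\delta'\log N$, with $\delta'\le\delta$ so small that $(\bar k\tau)^n/n!\le N^{-20}$. With probability at least $1-N^{-10}$, every regular $x$ has $(B^n\1)_x\tau^n/n!\le N^{-9}$. The cut affects $\sigma_x(t)$ only if the clocks along some path of length $n$ ring in succession. Hence
\begin{equation}\label{eq:cut}
 |u_x(t)-\varphi^x_t(\sigma)|\le2N^{-9},\qquad x\notin\cX,\ t\le\tau .
\end{equation}
For $\epsilon>0$ set
\[
 \hat p_t=e^{-t}\sum_{j\le n}\frac{((1+\epsilon)t)^j}{j!}(A^j)^\circ\le e^{\epsilon t}p_{(1+\epsilon)t}.
\]
By Lemma~\ref{lem:paths}(b), its row and column sums have $q$th moments at most $C_qe^{q\epsilon t}$.

\begin{lemma}[Comparison with linear response]\label{lem:tree}
For all $\epsilon>0$ and $q<\infty$ there is $t_0$ with the following property. For $t\ge t_0$ there are variables $Y_x(t)$ with $\E Y_x(t)^q\le2$ such that
\[
 0\le\partial_w\varphi^x_t(v)\le Y_x(t)\,\hat p_t(x,w)\qquad\text{for all }x\notin\cX,\ w\text{ and }v .
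\]
\end{lemma}

\begin{proof}
We may assume $(1+\epsilon)^q\ge4\bar k$. Embed the cut tree in a Galton--Watson tree, and let $m_y(s)\ge0$ be the mean of $\sigma_y(s)$ on the latter, started from all spins plus. Monotonicity and oddness give $|v_y(s)|\le m_y(s)$. By independence, $m(s)=\E m_y(s)$ solves $\dot m=\phi_N(m)-m$. Thus $m(s)\le C(s^{-1/2}+N^{-1/4})$ by \eqref{eq:phi}.

Since $\partial_if\ge0$, comparison of a product measure with the uniform measure gives
\[
 0\le\partial_if(v)\le\hat f(i)\prod_{l\ne i}(1+|v_l|).
\]
Let $w$ have depth $j$. Linearising along the path from $x$ to $w$ yields
\[
 0\le\partial_w\varphi^x_t\le e^{-t}\frac{t^j}{j!}A^j(x,w)\,\Xi_w .
\]
Here $\Xi_w$ is the average, over ordered times $s_e\in[0,t]$ attached to the steps $e$ of the path, of $\prod_e\prod_y(1+m_y(s_e))$, where $y$ runs over the inputs not taken at step $e$. These inputs carry independent trees. By Jensen's inequality and $(1+m)^q\le1+2^qm$,
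\[
 \E\sum_{w\text{ at depth }j}\Xi_w^q\le\Bigl(\frac1t\int_0^t\E\bigl[k(1+2^qm(s))^k\bigr]ds\Bigr)^j\le(2\bar k)^j
\]
for $t\ge t_0$. Take $Y_x(t)^q=\sum_w(1+\epsilon)^{-q\operatorname{depth}(w)}\Xi_w^q$.
\end{proof}

\subsection{Logarithmic times}
Let $K^*$ be the largest column sum of $K_t$ over $t\le L\log N$.

\begin{lemma}[Spreading of one flip]\label{lem:damage}
For every $\epsilon'>0$ we have $\E(K^*)^2\le N^{\epsilon'}$. Moreover, $\|K_t\|\prec1$. For each fixed $\delta$ there is $c_1>0$ such that whp $K_t(x,w)\le N^{-c_1}$ for all $x\notin\cX$, all $w$ and all logarithmic $t\ge\tau$.
\end{lemma}

\begin{proof}
Fix $\delta$, and then any $\eta>0$. By \eqref{eq:cut} and Lemmas~\ref{lem:paths}(b) and~\ref{lem:tree}, with probability at least $1-N^{-3}$ we have $\|K_\tau^\circ\|\le N^\eta$ and $\|K^\circ_t\|\le N^{C\delta}$ for $t\le\tau$. On irregular rows we use only $K_t\le1$. By \eqref{eq:K},
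\[
 K_t(\cdot,w)\le K_\tau^\circ K_{t-\tau}(\cdot,w)+\1_\cX .
\]
At most $L/\delta'$ iterations give $K^*\le CN^{\eta L/\delta'}(N^{C\delta}+|\cX|)$. Always $K^*\le N$. Choosing first $\delta$ and then $\eta$ small, we obtain the first claim from Lemma~\ref{lem:paths}(a).

For row sums, iterate $K_t(x,\cdot)\le K_{t-\tau}(x,\cdot)K_\tau^\circ+\1_\cX K_\tau$, and use that whp $\|e^{\tau B}\|\le N^{C\delta}$.

Finally, only one path contributes to $\hat p_\tau(x,y)$, so $\hat p_\tau(x,y)\le e^{-\tau+(1+\epsilon)\gamma\tau}$. For small $\epsilon$ this is a negative power of $N$. The last claim follows from $K_t(x,w)\le K^*\max_yK_\tau(x,y)$.
\end{proof}

Put $g_x(v)=f_x(v)-(Av)_x$. Taylor's formula and oddness give
\begin{equation}\label{eq:g}
 |g_x(v)|\le(B|v|)_x^3,\qquad
 |\partial_ig_x(v)|\le\min\Bigl\{1,\sum_{l\ne i}|v_{x_l}|\Bigr\},
\end{equation}
where $\partial_i$ refers to the $i$th input. Also, $g_x$ differs from its cubic part by at most $(B|v|)_x^5$.

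\begin{proposition}[Mean-field equation]\label{prop:closure}
The forecast satisfies
\begin{equation}\label{eq:ode}
 \dot u=(A-I)u+g(u)+e ,
\end{equation}
where $e^*_x=\max_\sigma\sup_{t\le L\log N}|e_x(t)|$ obeys $\E e_x^*\le N^{-1+\epsilon'}$ for every $\epsilon'>0$.
\end{proposition}

\begin{proof}
We have $e_x(t)=P_tf_x-f_x(u(t))$. Replace the row of $x$ by an independent copy, and mark the resulting objects with primes. The symbols $f_x$ and $x_i$ still refer to the original row. Since $|(\cL-\cL')F|\le2|\nabla_xF|$, Duhamel's formula and \eqref{eq:K} give
\[
 |P_tf_x-P'_tf_x|+|f_x(u(t))-f_x(u'(t))|\le4\int_0^t\sum_iK'_s(x_i,x)\,ds .
\]
Next, differentiate $s\mapsto P'_{t-s}[f_x(u'(s))]$. The first-order terms cancel. The Hessian of a rule has zero diagonal and entries bounded by one, so
\[
 |P'_tf_x-f_x(u'(t))|\le4\int_0^t\sum_{i<j}\sum_wK'_s(x_i,w)K'_s(x_j,w)\,ds .
\]
The inputs $x_i$ are uniform and independent of the primed network, which has the same law as the original one. Hence $\E e^*_x\le CN^{-1}\log N\;\E(K^*)^2$, and Lemma~\ref{lem:damage} applies.
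\end{proof}

We write $v=O_\infty(\alpha)+O_1(\alpha')$ if $v=v'+v''$ with $\|v'\|_\infty\prec\alpha$ and $\|v''\|_1\prec\alpha'$. The splitting may depend on the exponent implicit in $\prec$.

\begin{lemma}[Smoothing]\label{lem:smooth}
For logarithmic times $t'\ge t+2T_0$,
\[
 u(t')=O_\infty(\|u(t)\|_1)+O_1(1/N).
\]
\end{lemma}

\begin{proof}
For regular $x$, compare \eqref{eq:ode} with the equation on the cut tree, generation by generation. This gives
\[
 |u_x(s+\tau)-\varphi^x_\tau(u(s))|\le\tau(e^{\tau B}e^*)_x+2N^{-9}.
\]
Since $\varphi^x_\tau(0)=0$, Lemma~\ref{lem:tree} shows that for any $\eta>0$, whp
\[
 |u(s+\tau)|\le N^\eta e^{\epsilon\tau}p_{(1+\epsilon)\tau}|u(s)|+z,\qquad\|z\|_1\le N^{-1+C\delta}.
\]
Write $t'=t+s_0+i\tau$ with $0\le s_0<\tau$, so that $i\tau\ge T_0$. Gronwall's inequality gives $\|u(t+s_0)\|_1\le N^{C\delta}(\|u(t)\|_1+1/N)$. Now iterate the last display $i$ times. By \eqref{eq:mix}, the entries of $p_{(1+\epsilon)i\tau}$ are $\prec1/N$. Take first $\delta$, and then $\eta$ and $\epsilon$, small.
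\end{proof}

\section{A priori bounds}\label{sec:apriori}

The preceding estimates lose a factor $N^{o(1)}$. To expand \eqref{eq:ode} we therefore need the forecast to be polynomially small, which requires control over polynomial times. We obtain it by freezing spins. The pigeonhole step below is a monotone relative of the pinning argument in \cite{M08}.

Let $\sigma^{(j)}_t$ be the process started from all spins plus, with the spins at $1,\dots,j$ frozen at $+1$. Put $t_1=N^{1/4}$.

\begin{lemma}\label{lem:pin}
For all $t\ge t_1$ we have $\E|\bar\sigma^{(1)}_t|\le CN^{-1/8}$. In particular, $\E\,\pi|\bar\sigma|\le CN^{-1/8}$.
\end{lemma}

\begin{proof}
The increments $d_j(t)=\E(\bar\sigma_t^{(j+1)}-\bar\sigma_t^{(j)})$ are nonnegative and sum to at most $2$. So some $1\le j\le\sqrt N$ has $\int_0^{t_1}d_j\le CN^{-1/4}$. Write $\sigma=\sigma_t^{(j)}$, $\sigma'=\sigma_t^{(j+1)}$ and $y(t)=\E\bar\sigma_+^2$. The unfrozen vertices are exchangeable, and hence
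\[
 \dot y\le2\E\bigl[\bar\sigma_+\{f_{j+1}(\sigma)-\bar\sigma\}\bigr]+CN^{-1/2}.
\]
Now $\sigma\le\sigma'$, and $\sigma'$ is independent of the row of $j+1$. Therefore
\[
 \E[\bar\sigma_+f_{j+1}(\sigma)]\le\E[\bar\sigma'_+f_{j+1}(\sigma')]+d_j
 =\E[\bar\sigma'_+\phi_N(\bar\sigma')]+d_j\le\E[\bar\sigma_+\phi_N(\bar\sigma)]+Cd_j .
\]
By \eqref{eq:phi} and Jensen's inequality, $\dot y\le-cy^2+Cd_j+CN^{-1/2}$. Thus $y(t_1)\le CN^{-1/4}$.

The law of $\sigma_t^{(1)}$ decreases stochastically in $t$. It lies below the law of $\sigma_t^{(j)}$ and above the symmetric law $\pi$. So $\E|\bar\sigma_t^{(1)}|$ and $\E\,\pi|\bar\sigma|$ are both at most $2\E(\bar\sigma_t^{(1)})_+\le CN^{-1/8}$.
\end{proof}

\begin{lemma}[Decay of forecasts]\label{lem:forecast}
Let the initial state of the forecast be drawn from $\pi$, or let it be the state at a time $t'\ge t_1$ of the process started from all spins plus. Then, with $c_2=(1-\Gamma(1))/2$ and for logarithmic $t$,
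\[
 \E\|u(t)\|_2^2\le e^{-c_2t}+CN^{-1/8}.
\]
\end{lemma}

\begin{proof}
The stationary case follows by letting $t'\to\infty$. Fix $x$. Start two further copies from all spins $\pm$, with $\sigma_x$ frozen at $\pm1$. Let $u^\pm(t)$ be their conditional means at time $t'+t$, given the network and the clocks up to time $t'$. Then $u^-\le u\le u^+$, and $u^\pm$ are independent of the row of $x$. By Lemma~\ref{lem:pin} and symmetry, $\E\|u^+-u^-\|_1+\E|\bar u^+|\le CN^{-1/8}$. Consequently,
\[
 \E f_x(u)^2\le\E f_x(u^+)^2+CN^{-1/8}.
\]
Given $u^+$, the mean of $f_x(u^+)^2$ equals $\E f(\xi)f(\xi')$. Here the pairs of signs $(\xi_i,\xi_i')$ are independent, with both means equal to $\bar u^+$ and with $\E\xi_i\xi_i'=\|u^+\|_2^2$. Setting the means to zero changes the law of a pair by $|\bar u^+|/2$ in total variation.

Let $\Gamma_N$ be defined like $\Gamma$, with $\nu_N$ in place of $\nu$. The conditional mean is then at most
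\[
 \Gamma_N(\|u^+\|_2^2)+\bar k|\bar u^+|\le\Gamma_N(1)\|u^+\|_2^2+\bar k|\bar u^+| .
\]
For $y(t)=\E u_x(t)^2=\E\|u(t)\|_2^2$, Proposition~\ref{prop:closure} now gives
\[
 \dot y\le-y+\E f_x(u)^2+2\E e_x^*\le-c_2y+CN^{-1/8}.\qedhere
\]
\end{proof}

\section{The critical drift}\label{sec:drift}

From now on $\delta$ is fixed, so small that every exponent $C\delta$ below is at most $1/100$. Let $c_1$ be as in Lemma~\ref{lem:damage}, and put $c_0=\min\{c_1/4,1/40\}$. Define the following functions of the configuration:
\[
 \Psi_t=\langle\ell,u(t)\rangle,\qquad V=\|u(T_0)\|_1 .
\]
By \eqref{eq:ode},
\begin{equation}\label{eq:Psi}
 \cL\Psi_t=\dot\Psi_t=(\lambda-1)\Psi_t+\langle\ell,g(u(t))\rangle+\langle\ell,e(t)\rangle,
 \qquad\langle\ell,e(t)\rangle\prec1/N .
\end{equation}
Choose $i_0$ with $3^{i_0}c_0\ge1$, and set $T=(i_0+4)T_0$. The slow variable is $\Psi=\Psi_T$.

\begin{lemma}[Cubic regression]\label{lem:drift}
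Uniformly over configurations with $V\le N^{-c_0}$ and over $t\in[T,2T]$, we have $\Psi_t\prec N^{-c_0}$ and
\begin{gather}
 u(t)=\Psi_t\,r+O_\infty(|\Psi_t|^3)+O_1(1/N),\label{eq:align}\\
 \dot\Psi_t-(\lambda-1)\Psi_t+b_N\Psi_t^3\prec|\Psi_t|^5+1/N.\label{eq:cubic}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that $u(s)=O_\infty(\alpha)+O_1(1/N)$ for $s\in[t',t]$, where $\alpha\prec N^{-c_0}$. By Lemma~\ref{lem:smooth}, this holds with $t'=3T_0$ and $\alpha=N^{-c_0}$, which proves the first claim.

On that interval $g(u(s))=O_\infty(\alpha^3)+O_1(1/N)$, by \eqref{eq:g}. Apply the projection $I-r\ell^{\mathsf T}/N$ to Duhamel's formula for \eqref{eq:ode}. Using \eqref{eq:mix} and $\|p_s\|\prec1$, we get
\[
 u(s)-\Psi_sr=O_\infty(\alpha^3)+O_1(1/N),\qquad t'+T_0\le s\le t .
\]
Moreover, $\Psi_s\prec|\Psi_t|+\alpha^3+1/N$ by \eqref{eq:Psi}. So the supposition holds on $[t'+T_0,t]$ with $|\Psi_t|+\alpha^3$ in place of $\alpha$. After $i_0$ rounds we may take $\alpha=|\Psi_t|+1/N$, and one more round gives \eqref{eq:align}. Inserting \eqref{eq:align} into \eqref{eq:Psi} and expanding $g$ to third order gives \eqref{eq:cubic}.
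\end{proof}

Lemma~\ref{lem:forecast} shows that the hypothesis on $V$ is typical. We need a much smaller exceptional probability.

\begin{lemma}[Trapping]\label{lem:trap}
Let $\cA=\{V\le N^{-c_0},\ |\Psi|\le N^{-2c_0}\}$. Whp, outside a set of $\pi$-measure at most $N^{-5}$, we have $\sigma\in\cA$ and
\begin{equation}\label{eq:transfer}
 |\bar\sigma-\Psi|\le N^{-c_0}|\Psi|+N^{-1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be any of $V$, $\Psi$ and $\bar\sigma$. Then $\nabla_wP_sF\prec1/N$ by Lemma~\ref{lem:damage}. The martingale $P_{T-s}F(\sigma_s)$ thus has jumps $\prec1/N$, which occur at rate at most $N$. By Bernstein's inequality for martingales, from every initial state and with probability at least $1-N^{-10}$,
\begin{equation}\label{eq:conc}
 F(\sigma_T)-P_TF\prec N^{-1/2}.
\end{equation}

Start in $\cA$. By \eqref{eq:cubic}, for $t\in[T,2T]$ the quantity $|\Psi_t|$ decreases at rate at least $b|\Psi_t|^3/2$ whenever it exceeds $N^{-2c_0}/2$. Hence it stays below $N^{-2c_0}$, and
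\[
 |P_T\Psi|=|\Psi_{2T}|\le N^{-2c_0}-N^{-6c_0}.
\]
For regular $x$, the function $u_x(T_0)$, evaluated at $\sigma_T$, has variance at most $4\int_0^T\sum_wK_{T_0+s}(x,w)^2ds\prec N^{-c_1}$. Together with \eqref{eq:align}, this gives
\[
 P_TV\prec\|u(T_0+T)\|_1+N^{-c_1/2}+|\cX|/N\prec N^{-2c_0}.
\]
By \eqref{eq:conc}, $P_T(\sigma,\cA^c)\le2N^{-10}$ for every $\sigma\in\cA$.

Now start anywhere, and let $i=\lceil t_1/T\rceil$. Forecasts made at time $iT$ lie between those for the two constant initial states. By Lemma~\ref{lem:forecast}, whp both $P_{iT}V$ and $P_{iT}|\Psi|$ are at most $N^{-1/18}$ everywhere. Since $2c_0\le1/20$, it follows that $P_{iT}(\sigma,\cA)\ge1/2$ for every $\sigma$. Stationarity gives $\pi(\cA^c)\le\frac12\pi(\cA^c)+2iN^{-10}$.

Finally, for $\sigma_0\in\cA$, \eqref{eq:align}, \eqref{eq:cubic} and \eqref{eq:conc} give
\[
 |\bar\sigma_T-\Psi(\sigma_0)|+|\Psi(\sigma_T)-\Psi(\sigma_0)|\prec N^{-4c_0}|\Psi(\sigma_0)|+N^{-1/2}.
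\]
So $\sigma_T$ satisfies \eqref{eq:transfer}. Drawing $\sigma_0$ from $\pi$ completes the proof.
\end{proof}

\section{The conditional variance}\label{sec:var}

The fluctuations of the nonlinear terms $g_x$ contribute to the diffusion constant at leading order. We show that this contribution comes from bounded times, and then compute it on $\cT$. Put $D_N=N\cE(\Psi)$. We use repeatedly that $\sqrt Q$ and $\sqrt\cE$ are seminorms, and that $NQ(\Psi_t)\prec1$.

\begin{lemma}[Shortening the forecast]\label{lem:short}
Whp $N\cE(\Psi-\Psi_\tau)\le N^{-c}$. For fixed and sufficiently large $t$,
\[
 \sqrt{N\cE(\Psi_\tau-\Psi_t)}\le O_\P(1)\,e^{-ct}+o_\P(1),
\]
where the $O_\P(1)$ bound is uniform in $t$.
\end{lemma}

\begin{proof}
Integrate \eqref{eq:Psi} over $[\tau,T]$. Write $\Psi-\Psi_\tau=F_1+F_2$, where $F_2\prec1/N$ is the integral of $\langle\ell,e\rangle$. By \eqref{eq:g} and Lemma~\ref{lem:damage}, we have $\nabla_wF_1\prec1/N$ and
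\[
 \sum_w|\nabla_wF_1|\prec N^{-1/2}+\int_\tau^T\Bigl(\|u(t)\|_1+\frac1N\sum_y\max_wK_t(y,w)\Bigr)dt .
\]
By Lemmas~\ref{lem:damage} and~\ref{lem:forecast}, whp the right-hand side has $\pi$-mean at most $N^{-c}$. So $N\cE(F_1)$ and $\pi|\cL F_1|$ are polynomially small. The same holds for $\pi|\cL\Psi|$ and $\pi|\cL\Psi_\tau|$, because $\cL\Psi_t\prec\|u(t)\|_1+1/N$. The first claim now follows from $\cE(F_2)\le\|F_2\|_\infty\,\pi|\cL F_2|$.

For $t\le\tau$ we use
\[
 \dot\Psi_t=(\lambda-1)\Psi_t+\frac1N\sum_x\ell_xP_tg_x,
 \qquad N\cE(\dot\Psi_t)\le2\pi\|N\nabla\dot\Psi_t\|_2^2 .
\]
The term $(\lambda-1)\Psi_t$ contributes $\prec N^{-1/2}$ to the vector $N\nabla\dot\Psi_t$. Those $x$ that lie in $\cX$, or have an input in $\cX$, contribute a vector with $\|\cdot\|_\infty\prec1$ and $\|\cdot\|_1\prec|\cX|/N$.

For every other $x$, the cut trees of the inputs are disjoint. Up to the error in \eqref{eq:cut}, $P_tg_x$ is then $g_x$ evaluated at $(\varphi_t^{x_i})_i$, and a single flip changes at most one of these arguments. By \eqref{eq:g} and Lemma~\ref{lem:tree}, whp
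\[
 \|N\nabla\dot\Psi_t\|_2\le\|v\hat p_t\|_2+N^{-1/4},\qquad
 v_y=Y_y(t)\sum_x\ell_x(B|u(t)|)_xB(x,y),
\]
where $Y_y=0$ for $y\in\cX$. Apply \eqref{eq:holder} to $\hat p_t$ and twice to $B$, and use $\|u\|_q^q\le\|u\|_2^2$ for $q\ge2$. For a fixed $q$ that does not depend on $\epsilon$, Lemma~\ref{lem:forecast} then gives
\[
 \bigl(\pi\|v\hat p_t\|_2^2\bigr)^{1/2}\le\|\ell\|_q\,\zeta_t,\qquad
 \E\zeta_t\le Ce^{\epsilon t}\bigl(e^{-c_2t}+N^{-1/8}\bigr)^{1/q}.
\]
Since $t\le\delta\log N$, we get $\E\zeta_t\le Ce^{-ct}$ for small $\epsilon$. Integration in $t$ proves the second claim.
\end{proof}

\begin{proposition}[Diffusion constant]\label{prop:var}
Whp $\pi|NQ(\Psi)-D_N|\le N^{-c}$. Moreover, $D_N\to D$ in probability, with $D$ as in \eqref{eq:constants}.
\end{proposition}

\begin{proof}
\emph{Concentration.} By Lemma~\ref{lem:short}, it suffices to treat $F=NQ(\Psi_\tau)$. We have
\[
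 \sum_wN|\nabla_{w'}\nabla_w\Psi_\tau|\le\sum_{x,w}\ell_x\min\{K_\tau(x,w),K_\tau(x,w')\}\le N^{C\delta}.
\]
Indeed, for regular $x$ only the at most $N^{C\delta}$ vertices $w$ of its cut tree matter, and the irregular $x$ contribute $\prec|\cX|$. Hence $|\nabla_{w'}F|\le N^{-1+1/100}$, so both functions $N^{1/100}\bar\sigma\pm F$ are increasing.

The stationary law of a monotone spin-flip chain has positive correlations \cite{H77}. As in \cite{N80}, this gives $\Var_\pi F\le N^{1/50}\pi\bar\sigma^2$. By Lemma~\ref{lem:pin}, whp the right-hand side is at most $N^{-1/10}$.

\emph{Reduction to the tree.} Copies started from the two constant states at time $-t'$ differ at time $0$ on an expected fraction at most $Ct'^{-1/2}+o(1)$ of the vertices. The stationary process is therefore approximated by local functions of the network and the clocks. On $\cT$ it becomes a symmetric stationary process, in which $\sigma_y$ is determined by the clocks in the in-tree of $y$.

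By \eqref{eq:local}, $\ell$ also has local approximations. Its limit $\ell_o$ is independent of the in-tree of $o$, and $\E\ell_o^2=1/(1-\rho)$. For fixed $t$, influences are bounded by $e^{tB}$, and spin covariances given $\sigma_0$ are bounded by $4te^{tB}(e^{tB})^{\mathsf T}$. By Lemma~\ref{lem:paths}, the row and column sums of $\sum_{j>J}t^jB^j/j!$ are small in every $\|\cdot\|_q$, $q<\infty$, when $J$ is large. Local convergence thus shows that $\pi|NQ(\Psi_t)-D(t)|\to0$ in probability, for a constant $D(t)$. By Lemma~\ref{lem:short}, $D(t)$ has a limit $D_\infty$ as $t\to\infty$, and $D_N\to D_\infty$.

Put
\[
 J_x=\int_0^t\sigma_x(s)\,ds,\qquad I_x=\sigma_x(t)-\sigma_x(0)+J_x-(AJ)_x .
\]
Then $\langle\ell,I\rangle=\langle\ell,\sigma_t-\sigma_0\rangle-(\lambda-1)\langle\ell,J\rangle$. Given $\sigma_0$, the last term has variance $\prec N^{-2}$. The variance formula and local convergence yield
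\begin{equation}\label{eq:GK}
 2\int_0^tD(s)\,ds=\E\sum_{y\in\cT}\ell_o\ell_y\Cov(I_o,I_y\mid\cT,\sigma_0).
\end{equation}

\emph{Orthogonality.} Fix $\cT$ and two distinct vertices $x,y$, named so that $x$ is not in the in-tree of $y$. That in-tree meets the in-tree of at most one input of $x$. Averaging over the clock of $x$ during $(0,t]$ turns $I_x$ into $\int_0^tg_x(\sigma_s)\,ds$. Each monomial of $g_x$ has at least three factors. One of them is a symmetric sign that is independent of the other factors and of the in-tree of $y$. So $I_x$ is orthogonal to every bounded function of the process on the in-tree of $y$.

This applies to $I_y$ and to $\E(I_y\mid\cT,\sigma_0)$, so only $y=o$ contributes to \eqref{eq:GK}. The conditional mean of $I_o$ is $\int_0^tg_o(u(s))\,ds$. By Lemma~\ref{lem:forecast}, it is bounded in $L^2$ uniformly in $t$.

Orthogonality also shows that the terms on the right of $J_o+O(1)=I_o+\sum_i\hat f_o(i)J_{o_i}$ are uncorrelated. Let $\cC(t)=\E\sigma_o(0)\sigma_o(t)$, which decays exponentially by Lemma~\ref{lem:forecast}. We obtain $\E I_o^2=(1-\rho)\,2t\int_0^\infty\cC+o(t)$. The factor $1-\rho$ cancels against $\E\ell_o^2$, and hence
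\[
 D_\infty=\int_0^\infty\cC(t)\,dt .
\]

\emph{The autocorrelation.} This step follows the dynamical mean-field calculation of \cite{CS88}. The inputs of $o$ are independent symmetric processes, so $\E f_o(\sigma_s)f_o(\sigma_{s'})=\Gamma(\cC(s-s'))$. Conditioning on the last update of $o$ before time $0$, we get
\[
 \cC'(t)=-\cC(t)+\int_0^\infty e^{-s}\,\Gamma(\cC(t+s))\,ds,\qquad t>0 .
\]
Thus $\cC''=\cC-\Gamma(\cC)$, with $\cC(0)=1$ and with $\cC,\cC'\to0$ at infinity. It follows that $(\cC')^2=\cC^2-2\int_0^{\cC}\Gamma$. The right-hand side is comparable to $\cC^2$, so $\cC$ decreases strictly from $1$ to $0$. The substitution $z=\cC(t)$ gives $D_\infty=D$.
\end{proof}

\section{The critical limit theorems}\label{sec:main}

\subsection{The stationary law and the stationary process}

\begin{theorem}[Quenched Kolmogorov bound]\label{thm:main}
Assume {\rm(A1)--(A3)}, and let $M_N$ be sampled from $\pi$. There is $c>0$ such that, with probability tending to one over the network,
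\[
 d_{\mathrm K}\bigl(M_N/N^{3/4},\,\mu_{\theta_N,b_N,D_N}\bigr)\le N^{-c}.
\]
Here $b_N\to b$ and $D_N\to D$ in probability, and $D$ and the limit law of $\theta_N$ are given by \eqref{eq:constants}. Furthermore, $N^{-3/2}\pi(M_N^2)-\int x^2\,d\mu_{\theta_N,b,D}\to0$ in probability.
\end{theorem}

\begin{proof}
The limits of the parameters were found in Propositions~\ref{prop:perron} and~\ref{prop:var}. Since $\theta_N$ is tight, we may assume that it lies in a fixed compact set. Constants depending on that set are absorbed by decreasing $c$.

Put $W=N^{1/4}\Psi$ and $U(x)=\theta_Nx-b_Nx^3$. The jumps of $W$ are $\prec N^{-3/4}$, and $\sqrt NQ(W)=NQ(\Psi)$. On $\cA$, \eqref{eq:cubic} gives
\begin{equation}\label{eq:regression}
 \sqrt N\cL W-U(W)\prec N^{-4c_0}|W|^3+N^{-1/4}.
\end{equation}
Off $\cA$, both $|W|$ and $|\sqrt N\cL W|$ are at most $N$, and $\pi(\cA^c)\le N^{-5}$. The identity $\pi\cL W^2=0$ therefore yields $\frac b2\pi W^4\le|\theta_N|\pi W^2+D+1$. So $\pi W^4\le C$.

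Let $\mu=\mu_{\theta_N,b_N,D_N}$ and $0<\eta<1$. Let $H:\mathbb R\to[0,1]$ be smooth with $|H'|\le2/\eta$. The bounded solution of the Stein equation
\[
 D_N\psi'+U\psi=H-\mu H
\]
satisfies $|\psi(x)|\le C/(1+|x|^3)$. As in \cite[Section~4.4]{E26}, this follows from the Mills inequality outside a compact interval and from a lower bound on the density inside it. The equation then gives $|\psi'|\le C$ and $|\psi''(x)|\le C(\eta^{-1}+|x|^3)$.

Apply $\sqrt N\pi\cL(\cdot)=0$ to a primitive of $\psi$, evaluated at $W$, and expand to second order. We obtain
\[
 \pi H(W)-\mu H\prec\pi\bigl|\sqrt N\cL W-U(W)\bigr|+\pi|NQ(\Psi)-D_N|+N^{-3/4}\eta^{-1}.
\]
With $\eta=N^{-1/4}$, the right-hand side is polynomially small, by \eqref{eq:regression} and Proposition~\ref{prop:var}. The density of $\mu$ is bounded, so approximating indicators of half-lines by such functions $H$ gives $d_{\mathrm K}(W,\mu)\le N^{-c}$.

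By \eqref{eq:transfer}, $|M_N/N^{3/4}-W|\le N^{-c_0}|W|+N^{-1/12}$ outside a set of measure $N^{-5}$. Together with $\pi W^4\le C$, this proves the Kolmogorov bound and the convergence of the second moment.
\end{proof}

\begin{theorem}[Critical dynamics]\label{thm:dyn}
Assume {\rm(A1)--(A3)}, and start the chain from $\pi$. Consider the quenched law of the process $t\mapsto N^{-3/4}M_N(\sigma_{t\sqrt N})$ on a bounded time interval. Its Prokhorov distance, in Skorokhod space, from the law of the stationary solution of
\[
 dX_t=(\theta_NX_t-bX_t^3)\,dt+\sqrt{2D}\,d\mathsf B_t
\]
tends to zero in probability. Here $\mathsf B$ is a standard Brownian motion.
\end{theorem}

\begin{proof}
By a subsequence argument, it suffices to consider deterministic networks that satisfy the preceding estimates and along which $\theta_N$ converges. The law of $W(\sigma_0)$ then converges, by the proof of Theorem~\ref{thm:main}. The process $W(\sigma_{t\sqrt N})$ has vanishing jumps. By stationarity and \eqref{eq:regression}, its compensator differs from $\int_0^tU(W(\sigma_{s\sqrt N}))\,ds$ by $o(1)$ in $L^1$, uniformly on bounded intervals. By Proposition~\ref{prop:var}, the predictable bracket of its martingale part converges to $2Dt$ in the same sense.

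The limiting equation has a unique, nonexplosive solution. So the diffusion approximation theorem \cite[Chapter~7, Theorem~4.1]{EK86} applies. The chain jumps at rate at most $N$. It therefore visits the exceptional set of Lemma~\ref{lem:trap} before time $t\sqrt N$ with probability at most $(1+tN^{3/2})N^{-5}$. Hence \eqref{eq:transfer} transfers the convergence to $M_N$.
\end{proof}

\subsection{Directed Erd\H os--R\'enyi graphs}
Fix $d>0$. Let each ordered pair in $[N]^2$ be an edge with probability $d/N$, independently, and take the in-neighbours of a vertex as its inputs. Use the rule $f(\xi)=h_\beta(\sum_i\xi_i)$, where
\[
 h_\beta(j)=\tanh(\beta j)\qquad\text{or}\qquad h_\beta(j)=\tanh(\beta)\sgn(j).
\]
These are the asymmetric kinetic Ising model and the majority-vote model.

Let $S_m$ be the difference of independent Poisson variables with means $d(1+m)/2$ and $d(1-m)/2$. The function
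\[
 \alpha(\beta)=d\,\E h_\beta(S_0+1)=d\sum_{j\ge1}h_\beta(j)\{\P(S_0=j-1)-\P(S_0=j+1)\}
\]
is strictly increasing. It takes the value one, at a unique point $\beta_c$, exactly when
\begin{equation}\label{eq:dcrit}
 d\,\P(S_0\in\{0,1\})>1 .
\end{equation}

\begin{corollary}\label{cor:ER}
Assume \eqref{eq:dcrit}, and let $\beta=\beta_c+sN^{-1/2}$ with $s\in\mathbb R$ fixed. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:dyn} hold for both models. Here $\nu$ is the law of the rule at $\beta_c$ with a Poisson$(d)$ in-degree, and $\theta_0=s\alpha'(\beta_c)$. The limiting variance of $\theta_N$ is positive.
\end{corollary}

\begin{proof}
First take the network with Poisson in-degrees of mean $d/(1-d/N)$. Since $\hat f(i)\le\tanh\beta$, assumption (A1) holds. Write $h=h_{\beta_c}$. Then $\phi(m)=\E h(S_m)$ and $\phi'(0)=\alpha(\beta_c)=1$, and (A3) follows by differentiating in $\beta$. Also,
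\[
 \phi''(m)=\frac{d^2}4\sum_{j\ge1}\{h(j+2)-2h(j)+h(j-2)\}\{\P(S_m=j)-\P(S_m=-j)\}.
\]
The first factor is nonpositive by concavity and oddness, and it is negative for $j=1$. For $m\in[0,1]$, the second factor is nonnegative, and it is at least $cm$ for $j=1$. Thus $\phi''(m)\le-cm$, which gives (A2). The variance of $a$ is positive, because $a=0$ when $k=0$.

Conditioned on the absence of repeated inputs, this network is exactly the Erd\H os--R\'enyi graph. The conditioning event has probability tending to $e^{-d^2/2}$, so all estimates that hold in probability carry over.

It remains to transfer the limit law of $S_J$ in \eqref{eq:SJ}. The conditioned network is obtained by resampling each row with a repeated input until it has none. This alters $O_\P(1)$ rows. All degrees are $\prec1$, so $S_J$ changes by $o_\P(1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{B90} A.~D. Barbour, Stein's method for diffusion approximations, \emph{Probab. Theory Related Fields} 84 (1990).
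\bibitem{BCG22} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, \emph{Probab. Theory Related Fields} 182 (2022).
\bibitem{CLT26} L. Cardoso, C. Landim and K. Tsunoda, Critical stationary fluctuations in reaction--diffusion processes, arXiv:2603.09039.
\bibitem{CS11} S. Chatterjee and Q.-M. Shao, Nonnormal approximation by Stein's method of exchangeable pairs with application to the Curie--Weiss model, \emph{Ann. Appl. Probab.} 21 (2011).
\bibitem{C23} S. Coste, Sparse matrices: convergence of the characteristic polynomial seen from infinity, \emph{Electron. J. Probab.} 28 (2023).
\bibitem{CS88} A. Crisanti and H. Sompolinsky, Dynamics of spin systems with randomly asymmetric bonds: Ising spins and Glauber dynamics, \emph{Phys. Rev. A} 37 (1988).
\bibitem{DGZ87} B. Derrida, E. Gardner and A. Zippelius, An exactly solvable asymmetric neural network model, \emph{Europhys. Lett.} 4 (1987).
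\bibitem{E26} P. Eichelsbacher, Stein's method for the annealed dilute Curie--Weiss model: Berry--Esseen bounds and a critical crossover, arXiv:2611.35794.
\bibitem{EL10} P. Eichelsbacher and M. L\"owe, Stein's method for dependent random variables occurring in statistical mechanics, \emph{Electron. J. Probab.} 15 (2010).
\bibitem{EN78} R.~S. Ellis and C.~M. Newman, Limit theorems for sums of dependent random variables occurring in statistical mechanics, \emph{Z. Wahrsch. Verw. Gebiete} 44 (1978).
\bibitem{EK86} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{GJH85} G. Grinstein, C. Jayaprakash and Y. He, Statistical mechanics of probabilistic cellular automata, \emph{Phys. Rev. Lett.} 55 (1985).
\bibitem{H77} T.~E. Harris, A correlation inequality for Markov processes in partially ordered state spaces, \emph{Ann. Probab.} 5 (1977).
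\bibitem{KLS20} Z. Kabluchko, M. L\"owe and K. Schubert, Fluctuations of the magnetization for Ising models on Erd\H os--R\'enyi random graphs---the regimes of small $p$ and the critical temperature, \emph{J. Phys. A} 53 (2020).
\bibitem{KV86} C. Kipnis and S.~R.~S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, \emph{Comm. Math. Phys.} 104 (1986).
\bibitem{LSS08} F.~W.~S. Lima, A.~O. Sousa and M.~A. Sumuor, Majority-vote on directed Erd\H os--R\'enyi random graphs, \emph{Physica A} 387 (2008).
\bibitem{M08} A. Montanari, Estimating random variables from random sparse observations, \emph{Eur. Trans. Telecommun.} 19 (2008).
\bibitem{N80} C.~M. Newman, Normal fluctuations and the FKG inequalities, \emph{Comm. Math. Phys.} 74 (1980).
\bibitem{dO92} M.~J. de Oliveira, Isotropic majority-vote model on a square lattice, \emph{J. Stat. Phys.} 66 (1992).
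\bibitem{PS26} K.-I. Prodromidis and A. Sly, Distribution of the magnetization of the critical Ising model on sparse random graphs, arXiv:2603.28702.
\end{thebibliography}
\end{document}
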